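# Minimax evaluation of cascade ranking measures with bounded labeling costs per query

Claude

*Autonomous unpublished manuscript*

**Abstract** Under Expected Reciprocal Rank (ERR) and other cascade measures, the contribution of an item depends on the labels of all items above it. When complete result lists are too expensive to label, the usual remedy is to label a prefix. We study how much better any other strategy can do, in the worst case over label distributions, if it examines at most $N$ queries of a pool and spends at most $\kappa$ on each. For arbitrary known item costs, we bound the minimax root mean squared error from both sides by constant multiples of $N^{-1/2}$ plus a tail probability of an explicit random walk. The two tail thresholds differ by a universal factor. The lower bound covers all adaptive strategies, and the upper bound needs a single batch of labels. For ERR with unit costs, $k$ labels per query and sufficiently long lists, the minimax error has order $N^{-1/2}+1/(k\min\{k,\ln N\})$, whereas prefix labeling attains only $N^{-1/2}+1/k$.

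**Keywords** Information retrieval · Active evaluation · Lower bounds · Approximate degree

## 1 Introduction

This paper asks how accurately the Expected Reciprocal Rank (Chapelle et al. 2009) of a ranking function can be estimated when only part of each result list can be labeled.

Sawade et al. (2013) derive cost-optimal distributions for sampling test queries. Their method labels every item returned for a sampled query. In their Sect. 6 they argue that sampling items does not directly apply to ERR, because one missing label affects all later positions. They suggest labeling a prefix instead, and leave the resulting trade-off between bias and variance open.

We study this trade-off for all strategies that respect the same limit as truncation, namely a cap $\kappa$ on the labeling costs per query. Such a cap arises, for instance, when each query is judged by one assessor in one session. Strategies may choose queries and items adaptively and may use biased estimators. Errors are measured in the worst case over label distributions that satisfy the independence assumption of Sawade et al.

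Let $T$ be a random depth whose tail is the discount of the measure, so that $\Pr(T\ge t)=1/t$ for ERR. Let $\lambda_j$ be the cost of the item at position $j$. Beyond the sampling error $N^{-1/2}$, truncation incurs an error of order
$$\Pr(\lambda_1+\dots+\lambda_T>\kappa).$$
For the best strategy, the same sum appears with random signs and enlarged steps:
$$\Pr(|\pm a_1\pm\dots\pm a_T|\ge\kappa),\qquad a_j^2\asymp\lambda_j^2+\frac{\kappa\lambda_j}{\ln N}.$$
This holds up to universal factors in the error and in the threshold, for all costs, list lengths and discounts.

Thus subsets of items can be used for ERR, and they are asymptotically better than prefixes. The improvement has a definite limit. With unit costs and long lists, $k$ well-chosen labels are worth a prefix of length $\Theta(k\min\{k,\ln N\})$, and no adaptive strategy obtains more. Our estimator also yields an upper bound on the weighted approximate degree of AND at every error level, which complements a lower bound of Bogdanov et al. (2019).

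Section 2 defines the model. Section 3 states both bounds and proves the lower one, and Sect. 4 constructs the estimator. Section 5 works out special cases. Section 6 reviews related work, and Sect. 7 concludes.

## 2 Problem setting

Let $D$ be a pool of $m$ queries. For $x\in D$, the ranking function returns $n_x\ge1$ items. Labeling the item at position $j$ has a known cost $\lambda_{x,j}>0$ and reveals a label $y_{x,j}$ from a finite set $\mathcal Y$. All labels are independent, and their distributions are arbitrary and unknown. Each label is drawn once, so a repeated request gives the same answer. We omit the index $x$ where possible.

Let $\ell:\mathcal Y\to[0,1]$ satisfy $\ell(0)=0$ and $\ell_{\max}:=\ell(y_{\max})\ge1/2$. Given discounts $1=d_1\ge d_2\ge\dots\ge0$, a *cascade measure* is
$$L(x,\mathbf y)=\sum_{t=1}^{n_x}d_t\,\ell(y_t)\,S_{t-1},\qquad S_t=\prod_{j\le t}(1-\ell(y_j)).\tag{1}$$
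ERR is the case $d_t=1/t$ and $\ell(y)=(2^y-1)/2^{y_{\max}}$ with $y_{\max}\ge1$. The quantity to be estimated is $R=\frac1m\sum_{x\in D}\mathbb E[L(x,\mathbf y)]$.

Draw $x$ uniformly from $D$. Independently of the labels, draw a depth $T\in\{1,\dots,n_x\}$ with $\Pr(T\ge t\mid x)=d_t$ for $t\le n_x$. Since $1-S_T=\sum_{t\le T}\ell(y_t)S_{t-1}$, we have
$$R=1-\mathbb E[S_T].\tag{2}$$

An *$(N,\kappa)$-strategy* requests labels one at a time and then outputs an estimate $\hat R$. It may be randomized and adaptive, and it may return to earlier queries. It requests labels for at most $N$ queries, at a total cost of at most $\kappa$ for each. We assume $3\le N\le m$ and $\kappa>0$ throughout. The minimax error is
$$\mathcal E(N,\kappa)=\inf_{\text{strategies}}\ \sup_{\text{label distributions}}\sqrt{\mathbb E[(\hat R-R)^2]}.\tag{3}$$
We write $\mathcal E_{\rm pre}(N,\kappa)$ for the same quantity when the labeled items of every query must form a prefix of its list. The symbols $c$, $C$, $O$ and $\asymp$ refer to positive universal constants.

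## 3 Bounds on the minimax error

Define $\tau$ and step sizes $a_j>0$ by
$$\tau=\frac{\ln N}{4\kappa},\qquad\cosh(\tau a_j)=e^{\tau\lambda_j}.\tag{4}$$
Comparing derivatives shows that $\sqrt{1+v^2}-1\le\ln\cosh v\le\min\{v,v^2/2\}$ for $v\ge0$. Hence
$$\max\{\lambda_j^2,\,2\lambda_j/\tau\}\le a_j^2\le\lambda_j^2+2\lambda_j/\tau.\tag{5}$$
With $(x,T)$ as above and independent uniform signs $\varepsilon_j$, let
$$X=\sum_{j\le T}\varepsilon_ja_{x,j}.\tag{6}$$
Call depth $t$ *affordable* for $x$ if $\sum_{j\le t}\lambda_j\le\kappa$. Set $\eta_{x,t}=0$ for affordable depths, and otherwise
$$\eta_{x,t}=\min_{s\ge0}\ e^{-s\kappa}\prod_{j\le t}\cosh(sa_j).\tag{7}$$
The function in Eq. (7) is log-convex. It has value one and negative derivative at $s=0$, and it exceeds one at $s=\tau$. Its minimizer therefore lies in $(0,\tau)$, and $\eta_{x,t}<1$.

**Theorem 1** (Lower bound for adaptive strategies) *In the setting of Sect. 2,*
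$$\mathcal E(N,\kappa)\ge\frac1{304}\Big(N^{-1/2}+\Pr(|X|\ge40\kappa)\Big).$$

**Theorem 2** (Upper bound with one batch of labels) *In the setting of Sect. 2, there is an $(N,\kappa)$-strategy that selects all items before seeing any label and has root mean squared error at most*
$$N^{-1/2}+\tfrac32\,\mathbb E[\eta_{x,T}]\ \le\ N^{-1/2}+48\Pr(|X|\ge\kappa/8).$$

Theorem 2 is proved in Sect. 4. For Theorem 1 we use Le Cam's inequality in the following form. If the laws of $\hat R$ in two experiments have total variation distance at most $3/4$, then for any numbers $R_0,R_1$,
$$\max_{b\in\{0,1\}}\sqrt{\mathbb E_b[(\hat R-R_b)^2]}\ge|R_1-R_0|/4.\tag{8}$$
To see this, integrate $(z-R_0)^2+(z-R_1)^2\ge(R_1-R_0)^2/2$ against the common part of the two laws, which has mass at least $1/4$.

The hard instances give each query a hidden parameter $\theta\in\mathbb R$. Given $\theta$, its labels are independent, and $y_j=y_{\max}$ with probability
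$$p_j(\theta)=\frac{\sin^2(a_j\theta/2)}{2\ell_{\max}}.\tag{9}$$
Otherwise $y_j=0$.

Let $\Phi_\Omega$ be the Fejér distribution, which has density $(1-\cos\Omega\theta)/(\pi\Omega\theta^2)$ and characteristic function $(1-|\omega|/\Omega)_+$. Put $\Omega=5\kappa$ and define two priors on $\theta$ by $\pi_0=\frac12(\delta_0+\Phi_\Omega)$ and $\pi_1=\Phi_{2\Omega}$. Their characteristic functions differ by
$$h(\omega):=\hat\pi_0(\omega)-\hat\pi_1(\omega)=\frac{(|\omega|-\Omega)_+-(|\omega|-2\Omega)_+}{2\Omega}.\tag{10}$$
This function is nonnegative, vanishes for $|\omega|\le5\kappa$, and equals $1/2$ for $|\omega|\ge10\kappa$.

**Lemma 1** (Indistinguishable priors) *Consider a deterministic decision tree that reads labels of one query, spends at most $\kappa$ on every path, and accepts or rejects. Its acceptance probabilities under $\pi_0$ and $\pi_1$ differ by at most $3/(4N)$.*

The lemma is proved in the Appendix.

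*Proof of Theorem 1* We begin with the sampling error. Let all labels below the first position be zero. In one experiment, the first label of each query equals $y_{\max}$ with probability $\frac12$, and in the other with probability $\frac12+\frac1{2\sqrt N}$. It is zero otherwise.

The two values of $R$ differ by at least $1/(4\sqrt N)$. A strategy sees at most $N$ of these independent labels, and each contributes at most $1/N$ to the Kullback–Leibler divergence of the second experiment from the first. By Pinsker's inequality, the total variation distance is at most $1/\sqrt2$. Equation (8) gives
$$\mathcal E(N,\kappa)\ge\frac1{16\sqrt N}.\tag{11}$$

For the tail term, let experiment $b\in\{0,1\}$ draw $\theta_x\sim\pi_b$ independently for all $x\in D$. Every outcome is an admissible label distribution. Let $R_b$ be the mean of $R$ in experiment $b$. Because $R$ is an average of $m$ independent variables in $[0,1]$, its standard deviation is at most $1/(2\sqrt N)$.

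We next compute $R_1-R_0$. By Eq. (9),
$$\mathbb E[S_t\mid x,\theta]=\prod_{j\le t}\Big(\frac34+\frac14\cos a_j\theta\Big).$$
This is the characteristic function of a signed sum in which each step is retained independently with probability $1/4$. Let $X'$ be obtained from $X$ by this thinning. Equations (2) and (10) yield
$$R_1-R_0=\mathbb E[h(X')]\ge\tfrac12\Pr(|X'|\ge10\kappa)\ge\tfrac18\Pr(|X|\ge40\kappa).\tag{12}$$
For the last inequality, assign each step of $X$ to one of four classes uniformly at random. Then $X$ is the sum of four variables that each have the law of $X'$, and a union bound applies.

It remains to bound the distance between the two experiments. Say that a query is *opened* when its first label is requested. For $\nu=0,\dots,N$, let $H_\nu$ be the experiment in which the first $\nu$ opened queries receive labels generated from $\pi_1$, and all later ones receive labels generated from $\pi_0$. Then $H_0$ and $H_N$ are experiments 0 and 1.

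To compare $H_{\nu-1}$ with $H_\nu$, draw two label vectors for every query in advance. The first, from $\pi_1$, is used if the query is opened before the $\nu$-th one. The second, from $\pi_0$, is used if it is opened after it. Fix these vectors and the random bits of the strategy. This determines the $\nu$-th opened query, if there is one. It also turns the remaining run into a deterministic decision tree of cost at most $\kappa$ on a fresh label vector for that query. By Lemma 1, the probability of any event concerning $\hat R$ changes by at most $3/(4N)$. Summing over $\nu$ bounds the total variation distance by $3/4$.

Equations (8) and (12) and the triangle inequality in $L^2$ now give
$$\mathcal E(N,\kappa)\ge\frac{\Pr(|X|\ge40\kappa)}{32}-\frac1{2\sqrt N}.$$
By Eq. (11), $N^{-1/2}\le16\,\mathcal E(N,\kappa)$, and therefore $\Pr(|X|\ge40\kappa)\le288\,\mathcal E(N,\kappa)$. Adding these two inequalities proves the claim. ∎

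## 4 Item sampling distribution

By Eq. (2), it suffices to estimate $S_t$ when depth $t$ is not affordable. The idea is to express $S_t$ through the value of an analytic function inside a strip. On one edge of the strip the function is small enough to be ignored. On the other edge it can be estimated from a cheap random set of labels.

Fix $x$, $t$ and $s\in(0,\tau)$, and let $\eta=e^{-s\kappa}\prod_{j\le t}\cosh(sa_j)$. Round each label independently to a sign $b_j$, with $b_j=-1$ with probability $\ell(y_j)$ and $b_j=1$ otherwise. With $r_j=e^{-sa_j}$ and $\rho_j=e^{-\tau a_j}$, define
$$f_j(w)=\frac{r_j+b_je^{-a_jw}}{1+r_jb_je^{-a_jw}},\qquad z_j=\frac{r_j(1-\rho_j^2)}{1-r_j^2\rho_j^2},\qquad\gamma_j=\frac{\rho_j(1-r_j^2)}{1-r_j^2\rho_j^2}.\tag{13}$$
Form a set $A$ by including each position $j\le t$ independently with probability
$$q_j=\frac{\gamma_j}{z_j+\gamma_j}=\frac{\sinh(sa_j)}{\sinh(sa_j)+\sinh(\tau a_j)}.\tag{14}$$
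Independently, let $w=\tau+iU$, where $U$ has the density
$$u\mapsto\frac{\sin(\pi s/\tau)}{2s\,\big(\cosh(\pi u/\tau)+\cos(\pi s/\tau)\big)}.\tag{15}$$
Write $\lambda(A)=\sum_{j\in A}\lambda_j$ and $Z=\prod_{j\le t}(z_j+\gamma_j)$. If $\lambda(A)>\kappa$, request nothing and set $\hat S=0$. Otherwise, label the items in $A$ and set
$$\hat S=\frac s\tau\,\eta Z\,\operatorname{Re}\Big[e^{\kappa w}\prod_{j\in A}\frac{f_j(w)-z_j}{\gamma_j}\Big].\tag{16}$$
Only the signs of labeled items enter Eq. (16). The analysis rests on two lemmata, both proved in the Appendix.

**Lemma 2** (Estimating one prefix) *Let $0<s<\tau$ be arbitrary, and let $\cosh(\tau a_j)=e^{\tau\lambda_j}$. For every fixed label vector,*
$$|\mathbb E[\hat S]-S_t|\le\eta\qquad\text{and}\qquad|\hat S|\le\eta\,e^{\tau\kappa}.$$

**Lemma 3** (Chernoff bound and tail) *For all $x$ and $t\le n_x$,*
$$\eta_{x,t}\le32\Pr\Big(\Big|\sum_{j\le t}\varepsilon_ja_j\Big|\ge\kappa/8\Big).$$

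Algorithm 1 is the resulting strategy. For each query, it needs one univariate convex minimization and a number of further operations that is linear in $T$.

---

**Algorithm 1** Estimation with bounded costs per query

**input** Pool $D$, item costs, number of queries $N$, cap $\kappa$.

1. Draw $N$ distinct queries uniformly from $D$.
2. For each drawn query $x$, draw a depth $T$.
   - If $T$ is affordable, label positions $1,\dots,T$ and set $\hat S_x=S_T$.
   - Otherwise, let $s$ be the minimizer in Eq. (7) for $t=T$, and obtain $\hat S_x$ from Eqs. (13)–(16).

**output** $\hat R=1-\frac1N\sum_x\hat S_x$.

---

*Proof of Theorem 2* Algorithm 1 respects the cap, and its requests do not depend on labels. Let $\bar\eta=\mathbb E[\eta_{x,T}]$. By Eq. (2) and Lemma 2, the bias is at most $\bar\eta$ in absolute value. Since $e^{2\tau\kappa}=\sqrt N$ and $\eta_{x,t}\le1$, each summand has second moment at most $1+\sqrt N\bar\eta$.

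The summands are independent given the drawn queries. Because the queries are drawn without replacement, their covariances are nonpositive. The root mean squared error is therefore at most
$$\bar\eta+\sqrt{1/N+\bar\eta/\sqrt N}\le N^{-1/2}+\tfrac32\bar\eta.$$
Lemma 3 gives the second inequality. ∎

For comparison, we determine the error of truncation.

**Proposition 1** (Prefix labeling) *In the setting of Sect. 2,*
$$\mathcal E_{\rm pre}(N,\kappa)\asymp N^{-1/2}+\Pr\Big(\sum_{j\le T}\lambda_{x,j}>\kappa\Big).$$

*Proof* Call the probability $P$. Setting $\hat S_x=0$ at unaffordable depths in Algorithm 1 gives bias at most $P$ and variance at most $1/N$.

For the converse, compare two deterministic labelings. In the first, all labels are zero. In the second, the first unaffordable position of each list, if any, has label $y_{\max}$, and all other labels are zero. No prefix strategy distinguishes them, and their values of $R$ differ by $\ell_{\max}P$. Equations (8) and (11) complete the proof. ∎

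## 5 Case studies

Write $\lambda_{\le t}=(\lambda_1,\dots,\lambda_t)$. Equations (5) and (7) and the inequality $\cosh v\le e^{v^2/2}$ imply
$$\eta_{x,t}\le\exp\Big(-\frac{\kappa^2}{2\|\lambda_{\le t}\|_2^2+16\kappa\|\lambda_{\le t}\|_1/\ln N}\Big).\tag{17}$$
In Sects. 5.1 and 5.2, the measure is ERR, all costs equal one, all lists have length $n$, and the cap is an integer $k\ge1$. We put
$$K_N=k\min\{k,\ln N\}.$$

### 5.1 Estimating ERR

**Corollary 1** (ERR with unit costs) *If $n\ge40k$, then*
$$c\Big(\frac1{\sqrt N}+\frac{e^{-CK_N/n}}{K_N}\Big)\le\mathcal E(N,k)\le C\Big(\frac1{\sqrt N}+\frac{e^{-cK_N/n}}{K_N}\Big).$$
*In particular, if $n\ge40K_N$, then $\mathcal E(N,k)\asymp N^{-1/2}+1/K_N$, whereas $\mathcal E_{\rm pre}(N,k)\asymp N^{-1/2}+1/k$.*

*Proof* Write $K=K_N$, so that $k\le K\le k^2$. Equation (17) gives $\eta_{x,t}\le e^{-K/(18t)}$. The depth $T$ has the law of $\min\{n,\lfloor1/V\rfloor\}$ with $V$ uniform on $(0,1)$. Thus, for every $n$,
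$$\mathbb E[\eta_{x,T}]\le\int_0^1e^{-K\max\{v,1/n\}/18}\,dv\le\Big(\frac1n+\frac{18}K\Big)e^{-K/(18n)}\le\frac{36}Ke^{-K/(36n)}.\tag{18}$$
Theorem 2 gives the upper bound.

For the lower bound, Eq. (5) shows that all steps have the same size $a\ge k/\sqrt K$. We use the standard binomial estimate $\Pr(\varepsilon_1+\dots+\varepsilon_t\ge u)\ge ce^{-Cu^2/t}$ for $0\le u\le t$. Let $t_0=\min\{n,\lceil40K\rceil\}$, which is at least $40\sqrt K$. Applying the estimate with $u=40\sqrt K$ at every depth $t\ge t_0$ gives
$$\Pr(|X|\ge40k)\ge\frac c{t_0}\,e^{-1600CK/t_0}.$$
Since $t_0\le41K$ and $K/t_0\le K/n+1/40$, Theorem 1 gives the lower bound. The statement on prefixes is Proposition 1. ∎

Suppose that a total budget $\Lambda$ is divided into equal shares of $k$ labels per query, and that the lists and the pool are sufficiently large. Optimizing $k$ in Corollary 1 gives error of order $\Lambda^{-1/3}$ for truncation and $(\Lambda\ln\Lambda)^{-1/3}$ for the best strategy. Unequal shares can do better, and the next result covers them.

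**Corollary 2** (Total budget and cap) *Let $\Lambda$ be an integer with $3\le\Lambda\le m$, and let $n\ge40K_\Lambda$. Among strategies that request at most $\Lambda$ labels in total and at most $k$ per query, the minimax error has order $\Lambda^{-1/2}+1/K_\Lambda$.*

*Proof* Every such strategy is a $(\Lambda,k)$-strategy, so Corollary 1 gives the lower bound.

For the upper bound we may assume $\Lambda\ge2^{16}$. We may also assume $k\le\sqrt\Lambda$, since reducing a larger cap to $\lfloor\sqrt\Lambda\rfloor$ does not change the claimed order. We stratify Eq. (2) by depth, as in multilevel Monte Carlo (Giles 2008). The strata receive disjoint, uniformly random sets of queries.

For integers $g\ge0$ with $2^g\le k$, the stratum $\{2^g\le T<2^{g+1},\,T\le k\}$ has probability at most $2^{-g}$. Estimate its conditional mean by labeling prefixes for $N_g=\lfloor\Lambda2^{-3g/2}/16\rfloor\ge1$ queries. These strata cost at most $\sum_g2^{g+1}N_g\le\Lambda/2$ labels. They contribute an error of at most $\sum_g2^{-g}N_g^{-1/2}=O(\Lambda^{-1/2})$.

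The remaining stratum $\{T>k\}$ has probability $1/(k+1)$. Run Algorithm 1 on $N=\lfloor\Lambda/(2k)\rfloor$ queries, with $T$ conditioned on this stratum. The proof of Theorem 2 applies to any law of $T$. The stratum therefore contributes at most
$$\frac{N^{-1/2}}{k+1}+\frac32\,\mathbb E[\eta_{x,T}].$$
Since $\ln N\asymp\ln\Lambda$, Eq. (18) bounds this by $O(\Lambda^{-1/2}+1/K_\Lambda)$. ∎

On long lists, the rate $\Lambda^{-1/2}$ is thus attainable precisely when the cap is at least of order $\sqrt\Lambda/\ln\Lambda$.

### 5.2 Comparing ranking functions

Sawade et al. (2013) report their largest savings for an index update that affects a tenth of the items. In the worst case, assessing an update of that size is as hard as evaluating a ranking function.

**Corollary 3** (Index update) *Let $\mathbf r_2(x)$ arise from $\mathbf r_1(x)$ by deleting the items at positions $10,20,30,\dots$. Let $6\le N\le m$, and let the lists of $\mathbf r_1$ have length $n\ge410K_N$. Then the minimax error of $(N,k)$-strategies for $R[\mathbf r_1]-R[\mathbf r_2]$ has order $N^{-1/2}+1/K_N$.*

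*Proof* For the upper bound, run Algorithm 1 for the two ranking functions on disjoint sets of $\lfloor N/2\rfloor$ queries, and apply Eq. (18).

For the lower bound, give all retained items the label zero, so that $R[\mathbf r_2]=0$. Equation (11) holds with $160$ in place of $16$, using position ten in place of position one. The rest of the proof of Theorem 1 applies with $a_j=0$ at the retained positions, because Lemma 1 uses only $\cosh(\tau a_j)\le e^{\tau\lambda_j}$. With probability at least $1/(410K_N)$, the resulting walk has at least $\lceil40K_N\rceil$ nonzero steps. As in Corollary 1, it then ends at or above $40k$ with probability at least $c$. ∎

### 5.3 Influence of item costs

Truncation reaches depth $t$ only if $\kappa\ge\|\lambda_{\le t}\|_1$. By Eq. (17), Algorithm 1 has small bias at that depth once $\kappa$ is a large multiple of $\|\lambda_{\le t}\|_2+\|\lambda_{\le t}\|_1/\ln N$. As $N$ grows, the Euclidean norm of the costs takes the place of their sum.

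In the limit this becomes a statement about polynomials. Given weights $\lambda_j>0$, the *weighted degree* of a multilinear polynomial is the largest total weight of the variables in one of its monomials. Let $e(\kappa)$ be the least uniform error with which a polynomial of weighted degree at most $\kappa$ approximates the $\{0,1\}$-valued AND of $t$ bits. Bogdanov et al. (2019, Theorem 1.1) prove that $e(\kappa)\ge\Pr(\sum_j\varepsilon_j\lambda_j>\kappa)$. The Chernoff bound for this same probability turns out to be an upper bound.

**Corollary 4** (Weighted approximation of AND) *For all positive weights and all $\kappa>0$,*
$$e(\kappa)\le\inf_{s>0}\ e^{-s\kappa}\prod_{j\le t}\cosh(s\lambda_j).$$

*Proof* Apply Lemma 2 with $\ell(y_j)\in\{0,1\}$, so that $S_t$ is the AND of the bits $1-\ell(y_j)$. The expectation $\mathbb E[\hat S]$ is a sum of functions that each depend on a set $A$ of bits with $\lambda(A)\le\kappa$. It therefore has weighted degree at most $\kappa$. Fix $s$ and let $\tau\to\infty$. By Eq. (5), $a_j\to\lambda_j$. ∎

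## 6 Related work

Item sampling is well established for measures built from sums over single items or pairs of items (Aslam et al. 2006; Yilmaz et al. 2008; Schnabel et al. 2016). For Discounted Cumulative Gain, one sampled label per query already gives an unbiased estimate. ERR contains interactions of every order, so these methods do not extend to it. The question studied here and the use of item-dependent costs come from Sawade et al. (2013).

The closest mathematical work concerns the approximation of AND and OR. The quadratic gain over reading all bits goes back to Linial and Nisan (1990). The dependence on the error is due to Kahn et al. (1996) and Buhrman et al. (1999). For equal weights, trade-offs between degree and coefficient size were obtained by Servedio et al. (2012), Bogdanov and Williamson (2017), and Huang and Viola (2019). These results correspond to a single prefix with binary labels and unit costs, and they already exhibit the scale $k\min\{k,\ln N\}$.

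For unequal weights, Bogdanov et al. (2019) discovered the connection to tails of signed sums quoted in Sect. 5.3. They note that their bound is tight at constant error by a result of Ambainis (2010). That bound corresponds to an unlimited number of queries. We add the finite-sample step sizes of Eq. (4), a lower bound for adaptive strategies with graded labels, and an estimator with controlled variance for all weights and error levels. We are not aware of an earlier result that handles unequal costs and a finite sample together.

Our use of a strip follows the three-lines arguments for population recovery (Moitra and Saks 2013; Polyanskiy et al. 2017), where coordinates are erased at a common, given rate. Priors that agree at low frequencies are a variant of moment matching, as used by Wu and Yang (2016) and Vinayak et al. (2019). Pairs of characteristic functions that agree on an interval, as in Eq. (10), are classical (Feller 1971, Chap. XV). Lemma 3 is a standard reverse Chernoff estimate in the spirit of Montgomery-Smith (1990).

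## 7 Conclusions

We have bounded the worst-case error of evaluating a cascade measure under a cap on the labeling costs per query. One random walk governs both the lower bound for adaptive strategies and the error of a non-adaptive estimator, with tail thresholds that differ by a universal factor (Theorems 1 and 2). For ERR with unit costs and long lists, the bounds match up to constants. The truncation error $1/k$ can be reduced by a factor of order $\min\{k,\ln N\}$, and by no more (Corollary 1).

The constants are not optimized, and our guarantee improves on truncation only when $\min\{k,\ln N\}$ is large. We make no empirical claim for Algorithm 1. The lower bound concerns the worst case, so it leaves room for savings on particular label distributions when an accurate relevance model is available.

## Appendix

*Proof of Lemma 1* We may assume that no path reads a label twice. Let $g(\theta)$ be the acceptance probability given $\theta$. It is a sum, over accepting leaves, of products of factors $p_j(\theta)$ and $1-p_j(\theta)$. It is therefore a finite sum $g(\theta)=\sum_\omega g_\omega e^{i\omega\theta}$ with real frequencies, and it extends to complex $\theta$.

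Let $\beta=1/(2\ell_{\max})\le1$, so that $1-p_j(\theta)=1-\beta+\beta\cos^2(a_j\theta/2)$. For $|\operatorname{Im}\theta|\le\tau$, the identity $|\sin\zeta|^2+|\cos\zeta|^2=\cosh(2\operatorname{Im}\zeta)$ gives
$$|p_j(\theta)|+|1-p_j(\theta)|\le1-\beta+\beta\cosh(\tau a_j)\le e^{\tau\lambda_j}.$$
By induction from the leaves, a subtree whose paths cost at most $\kappa'$ has an acceptance function of modulus at most $e^{\tau\kappa'}$. Hence $|g(\theta)|\le e^{\tau\kappa}$ for $|\operatorname{Im}\theta|\le\tau$.

Fourier inversion of $v_+e^{-\tau v}$ gives, for all real $v$,
$$v_+=\frac1{2\pi}\int_{\mathbb R}\frac{e^{v(\tau+iu)}}{(\tau+iu)^2}\,du.$$
For either sign and any $B\ge\Omega$, it follows that
$$\Big|\sum_\omega g_\omega(\pm\omega-B)_+\Big|=\Big|\frac1{2\pi}\int_{\mathbb R}g\big(\pm(u-i\tau)\big)\frac{e^{-B(\tau+iu)}}{(\tau+iu)^2}\,du\Big|\le\frac{e^{\tau(\kappa-\Omega)}}{2\tau}.$$
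The difference between the acceptance probabilities is $\sum_\omega g_\omega h(\omega)$. By Eq. (10), it consists of four such sums, with $B\in\{\Omega,2\Omega\}$, divided by $2\Omega$. Its modulus is at most
$$\frac{e^{\tau(\kappa-\Omega)}}{\tau\Omega}=\frac4{5N\ln N}\le\frac3{4N},$$
where we used $\Omega=5\kappa$, Eq. (4), and $N\ge3$. ∎

*Proof of Lemma 2* Fix all signs $b_1,\dots,b_t$, and let $\chi$ indicate that they all equal one. The mean of $\chi$ over the rounding is $S_t$. It thus suffices to prove both bounds for fixed signs, with $\chi$ in place of $S_t$.

The map $v\mapsto(r_j+v)/(1+r_jv)$ preserves the closed unit disk. Therefore $f_j$ is analytic and bounded by one on $\operatorname{Re}w\ge0$. Moreover, $f_j(s)=0$ if $b_j=-1$, and $f_j(s)=2r_j/(1+r_j^2)=1/\cosh(sa_j)$ if $b_j=1$. The function
$$G(w)=\eta\,e^{\kappa w}\prod_{j\le t}f_j(w)$$
consequently satisfies $G(s)=\chi$. It is bounded on the strip $0\le\operatorname{Re}w\le\tau$, and $|G|\le\eta$ on the left edge.

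The Poisson formula for the strip expresses $G(s)$ as an average of boundary values. The left edge has mass $1-s/\tau$. The right edge has mass $s/\tau$ and conditional density (15). Hence
$$\Big|\chi-\frac s\tau\,\mathbb E[G(\tau+iU)]\Big|\le\Big(1-\frac s\tau\Big)\eta.\tag{19}$$

Now let $\operatorname{Re}w=\tau$ and $v=b_je^{-a_jw}$, so that $|v|=\rho_j$. Subtracting the fractions in Eq. (13) gives
$$f_j(w)-z_j=\frac{(1-r_j^2)(v+r_j\rho_j^2)}{(1-r_j^2\rho_j^2)(1+r_jv)}.$$
Since $v+r_j\rho_j^2=v(1+r_j\bar v)$, we obtain $|f_j(w)-z_j|=\gamma_j$. The product over $A$ in Eq. (16) thus has modulus one.

The choice of step sizes means that $e^{\tau\lambda_j}=(1+\rho_j^2)/(2\rho_j)$. Substituting this into Eq. (13) yields
$$1-z_j-\gamma_je^{\tau\lambda_j}=\frac{(1-r_j)^2(1-\rho_j^2)}{2(1-r_j^2\rho_j^2)}\ge0.\tag{20}$$
In particular $Z\le1$, which proves $|\hat S|\le\eta e^{\tau\kappa}$.

Since positions enter $A$ independently with the probabilities (14),
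$$\mathbb E_A\Big[Z\prod_{j\in A}\frac{f_j(w)-z_j}{\gamma_j}\Big]=\prod_{j\le t}\big(z_j+(f_j(w)-z_j)\big)=\prod_{j\le t}f_j(w).$$
If Eq. (16) were used for every set $A$, its mean would therefore be $\frac s\tau\operatorname{Re}\mathbb E[G(\tau+iU)]$. Markov's inequality and Eq. (20) show that
$$Z\Pr(\lambda(A)>\kappa)\le e^{-\tau\kappa}Z\,\mathbb E[e^{\tau\lambda(A)}]=e^{-\tau\kappa}\prod_{j\le t}\big(z_j+\gamma_je^{\tau\lambda_j}\big)\le e^{-\tau\kappa}.$$
Returning zero on the sets with $\lambda(A)>\kappa$ thus changes the mean by at most $\frac s\tau\eta$. Together with Eq. (19), this gives $|\mathbb E[\hat S]-\chi|\le\eta$. ∎

*Proof of Lemma 3* Assume that depth $t$ is not affordable, since otherwise $\eta_{x,t}=0$. Let $W=\sum_{j\le t}\varepsilon_ja_j$ and $\varphi(s)=\mathbb E[e^{sW}]=\prod_{j\le t}\cosh(sa_j)$. The function $\ln\varphi(s)/s$ is continuous and increasing, tends to zero as $s\to0$, and exceeds $\kappa$ at $s=\tau$. Let $s>0$ be the least value for which both
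$$\varphi(s)\ge4\qquad\text{and}\qquad\ln\varphi(s)\ge s\kappa/4.$$
At least one of the two conditions holds with equality.

From $\cosh2v\le\cosh^4v$ we get $\varphi(2s)\le\varphi(s)^4$. The Paley–Zygmund inequality then gives
$$\Pr\big(e^{sW}\ge\varphi(s)/2\big)\ge\frac{\varphi(s)^2}{4\varphi(2s)}\ge\frac1{4\varphi(s)^2}.$$
Because $\varphi(s)/2\ge\sqrt{\varphi(s)}\ge e^{s\kappa/8}$, this event implies $W\ge\kappa/8$. By symmetry,
$$\Pr(|W|\ge\kappa/8)\ge\frac1{2\varphi(s)^2}.$$
If $\varphi(s)=4$, the right-hand side is $1/32\ge\eta_{x,t}/32$. Otherwise $e^{-s\kappa}=\varphi(s)^{-4}$, and so $\eta_{x,t}\le\varphi(s)^{-3}\le1/(2\varphi(s)^2)$. ∎
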